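\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\mefe}{\textsc{MEFE-Matching}\xspace}
\newcommand{\npc}{\textsf{NP}-complete\xspace}
\newcommand{\parent}{\mathsf{parent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Merit-Based Envy-Free Matching with at Most One Spare Applicant per Course: A Spanning-Tree Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Jha and Solanki study how to assign teaching assistants (TAs) to courses so that every course is filled, every course reaches a given average utility, and no TA has merit-based envy. They prove that the problem is solvable in polynomial time when every course has at most one more applicant than positions. Their proof has four cases and uses three procedures. We prove the same theorem with one procedure and a one-paragraph lemma. Fix any spanning tree of a component of the application graph. Under the hypothesis of the theorem, every feasible matching has a root such that each TA other than the root is assigned to its parent. It therefore suffices to try all roots. We also derive their two bounded-degree \textsf{NP}-completeness theorems from \textsc{3-SAT} with a common gadget. For capacity two and binary TA valuations, this lowers the course degree from six to four, which is optimal unless $\mathsf{P}=\mathsf{NP}$.
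\end{abstract}

\section{Introduction}

A department that staffs its courses with TAs has to answer to two groups. Instructors want enough good assistants, and students do not want to lose a preferred course to someone who is no better qualified. Jain, Jha and Solanki~\cite{JJS} modelled these demands as a matching problem and showed that its complexity depends on the number of spare applicants per course. With at most one the problem is tractable, and with two it is already \npc. This note gives a simpler proof of that result.

\paragraph{Mathematical Formulation.}
The model is that of~\cite{JJS}. An instance has a set $X$ of $n$ courses, a set $T$ of $m$ TAs, and a threshold $k\in\mathbb{Q}_{\ge0}$. A course $x$ has a positive integer capacity $c_x$ and a valuation $v_x\colon T\to\mathbb{Z}_{\ge0}$. A TA $t$ has a valuation $u_t\colon X\to\mathbb{Z}_{\ge0}$ and grades $g_t\colon X\to\mathbb{Q}_{\ge0}$. Acceptability is mutual: $v_x(t)>0$ exactly when $u_t(x)>0$. Being unassigned has utility $u_t(\emptyset)=0$. A matching $\mu\colon T\to X\cup\{\emptyset\}$ is a \emph{solution} if it has the following three properties.
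\begin{itemize}
\item \textbf{Feasibility.} Each course $x$ receives exactly $c_x$ TAs and values all of them positively.
\item \textbf{Satisfaction.} Each course $x$ has $\sum_{t\in\mu^{-1}(x)}v_x(t)\ge kc_x$.
\item \textbf{Merit-based envy-freeness.} No TA envies another. Here $t$ \emph{envies} a TA $t'$ assigned to a course $x$ if $u_t(x)>u_t(\mu(t))$ and $g_t(x)\ge g_{t'}(x)$.
\end{itemize}
The problem \mefe asks whether a solution exists, and for one if it does. The \emph{degree} of a course or TA is the number of partners that it values positively.

\paragraph{Our Contribution.}
We reprove Theorems~1--4 of~\cite{JJS} and keep their numbering; see Table~\ref{tab:summary}. That paper does not single out a main theorem. We take it to be Theorem~\ref{thm:main}, its leading algorithmic result and the one with the longest proof. The hardness theorems complete the picture. The other results of~\cite{JJS} are not treated here, and no lemma of~\cite{JJS} is used.

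\paragraph{Hardness Results.}
In~\cite{JJS}, Theorem~\ref{thm:cap1} is inherited from the hardness of a restricted stable marriage problem~\cite{IMO}, and Theorem~\ref{thm:cap2} has a separate reduction from three-dimensional matching. We obtain both from \textsc{3-SAT}, using a gadget with four TAs and two positions per variable. Theorem~\ref{thm:two} already has a very short proof, which we only recall.

\paragraph{Polynomial Time Algorithm.}
Theorem~\ref{thm:main} covers the instances in which no course has degree greater than its capacity plus one. The proof in~\cite{JJS} first handles components containing a course whose degree equals its capacity. It then divides the remaining components into those with no cycle, one cycle and several cycles. Correctness takes four lemmas and four claims, including three inductions over runs of a propagation procedure.

From that proof we keep the division into components and the insight that one well-chosen guess determines the matching. The simplification comes from treating the two sides alike: \emph{a TA joins at most one course, and a course misses at most one of its applicants}. So each vertex points to at most one neighbour, and on a spanning tree all the pointers lead to one root. The case distinction, the analysis of cycles and the propagation procedure are then unnecessary.

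\begin{table}[t]
\centering\small
\begin{tabular}{clll}
\toprule
Theorem & Restriction & Result & Proof given here\\
\midrule
\ref{thm:two} & two courses & \npc & as in \cite{JJS}\\
\ref{thm:cap1} & capacity $1$, course degree $\le3$ & \npc & gadget enforced by envy\\
\ref{thm:cap2} & capacity $2$, course degree any fixed $\Delta\ge4$ & \npc & gadget enforced by $k$\\
\ref{thm:main} & course degree $\le$ capacity${}+1$ & polynomial & root a spanning tree\\
\bottomrule
\end{tabular}
\caption{The results covered. The theorems list the further restrictions under which hardness holds.}
\label{tab:summary}
\end{table}

\paragraph{Related Work.}
The only earlier proof of Theorem~\ref{thm:main} that we know is the one in~\cite{JJS}. The ingredients of ours are classical. Directing matched and unmatched edges in opposite ways is the usual device for finding alternating paths. It is folklore that the orientations of a tree with all out-degrees at most one correspond to the choices of a root; see Hakimi~\cite{Hakimi} for degree-constrained orientations in general. What we add is the observation that this fact, applied to an arbitrary spanning tree, proves the whole theorem.

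Yokoi~\cite{Yokoi} solves the related problem of envy-free matching with lower quotas and strict preferences in polynomial time. She also proves hardness for quotas on classes of doctors, by letting one doctor per literal occurrence choose between a variable hospital and a clause hospital. Our reductions share that layout. Enforcing truth values through a utility threshold is familiar from max-min allocation, for example from Chakrabarty, Chuzhoy and Khanna~\cite{CCK}. The cycle of implications that limits the occurrences of a variable is Tovey's~\cite{Tovey}.

\section{Preliminaries}

The \emph{application graph} $G$ is the bipartite graph on $X\cup T$ with an edge $xt$ whenever $u_t(x)>0$. We write $d(z)$ for the degree of a vertex $z$ in $G$. A feasible matching uses only edges of $G$. Whether a given matching is a solution can be tested in polynomial time, so the decision problem is in \textsf{NP}.

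For distinct vertices $r,z$ of a tree $F$, let $\parent_r(z)$ be the neighbour of $z$ on the path from $z$ to $r$ in $F$.

\section{Hardness Results}

This section states the intractable cases. Results marked $\clubsuit$ are proved in the appendix, and Section~\ref{sec:poly} is independent of them. The first case has few courses of large degree.

\begin{theorem}[$\clubsuit$; \cite{JJS}]\label{thm:two}
\mefe is \npc on instances with two courses that share one valuation, in which all TA utilities and all grades equal $1$.
\end{theorem}

The second shows that two spare applicants per course suffice for hardness.

\begin{theorem}[$\clubsuit$; \cite{JJS}]\label{thm:cap1}
\mefe is \npc on instances in which all capacities are one, all degrees are at most three, all valuations and grades lie in $\{0,1,2,3\}$, and each TA has distinct grades in the courses it values positively.\footnote{The distinctness condition of \cite{JJS} has to be read in this way, since four possible grades would otherwise allow only four courses.} In addition, one may require either that $v_x(t)=g_t(x)$ for all $x$ and $t$, or that all course valuations are binary.
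\end{theorem}

In the third, each TA is indifferent among its acceptable courses. The theorem in~\cite{JJS} has $\Delta=6$ and allows TAs of degree three.

\begin{theorem}[$\clubsuit$]\label{thm:cap2}
Fix $\Delta\ge4$. \mefe is \npc on instances in which every course has capacity two, degree $\Delta$ and values in $\{0,1,2,3\}$, and every TA has a binary valuation, degree at most two and grades in $\{0,1,2\}$.
\end{theorem}

\section{Polynomial Time Tractable Case}\label{sec:poly}

We now prove the main theorem. Capacities, TA degrees, valuations and grades are arbitrary, and ties are allowed.

\begin{theorem}[\cite{JJS}]\label{thm:main}
There is a polynomial-time algorithm for \mefe on instances in which $d(x)-c_x\le1$ for every course $x$.
\end{theorem}

\begin{proof}
Feasibility and satisfaction of a course involve only its neighbours. If $t$ envies $t'$ in a feasible matching, then both are neighbours of the course of $t'$. Hence the solutions of the instance are exactly the unions of solutions of the components of $G$, and we may assume that $G$ is connected. We run Algorithm~\ref{alg:root}.

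\begin{algorithm}[H]
\caption{Try every root}\label{alg:root}
\textbf{Input:} an instance with $G$ connected and $d(x)-c_x\le1$ for all $x\in X$\\
\textbf{Output:} a solution, or \textsf{NO}
\begin{algorithmic}[1]
\State fix any spanning tree $F$ of $G$
\For{each $r\in X\cup T$ and each $a\in X\cup\{\emptyset\}$}
  \State set $\mu(t)=\parent_r(t)$ for every TA $t\ne r$; if $r$ is a TA, set $\mu(r)=a$
  \If{$\mu$ is a solution} \Return $\mu$ \EndIf
\EndFor
\State \Return \textsf{NO}
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $(n+m)(n+1)$ polynomial-time tests, and any matching it returns is a solution. By the following lemma, every feasible matching is among its candidates.

\begin{lemma}\label{lem:root}
For every feasible matching $\mu$ there is a vertex $r$ such that $\mu(t)=\parent_r(t)$ for all TAs $t\ne r$.
\end{lemma}

\begin{proof}
Direct each edge $xt$ of $F$ from $t$ to $x$ if $\mu(t)=x$, and from $x$ to $t$ otherwise. Every vertex has at most one outgoing edge, because a TA is assigned to at most one course, and a course $x$ receives all but $d(x)-c_x\le1$ of its neighbours. Since $F$ has fewer edges than vertices, some vertex $r$ has no outgoing edge. Let $t\ne r$ be a TA, and let $r=z_0,z_1,\dots,z_\ell=t$ be the path in $F$. Its first edge is directed $z_1\to z_0$. This is the only outgoing edge of $z_1$, so the next edge is directed $z_2\to z_1$, and so on along the path. The last edge is therefore directed $t\to\parent_r(t)$, which means that $\mu(t)=\parent_r(t)$.
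\end{proof}

Thus the algorithm finds a solution whenever one exists.
\end{proof}

\section{Conclusion}

Lemma~\ref{lem:root} uses nothing but feasibility. When each course has at most one spare applicant, it lists all feasible matchings of each component. Satisfaction and envy-freeness could therefore be replaced by any requirement that can be tested in polynomial time on each component separately. For capacities one and two, Theorems~\ref{thm:cap1} and~\ref{thm:cap2} show that allowing a second spare applicant makes the problem \npc.

\appendix
\section{Proofs of the Hardness Results}

We use two \npc problems from~\cite{GJ}. \textsc{3-SAT} asks whether a CNF formula with three literals per clause is satisfiable. \textsc{Equal-Cardinality Partition} asks whether positive integers $s_1,\dots,s_m$, with $m$ even, can be divided into two groups of equal size and equal sum.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
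This is the reduction of~\cite{JJS}, with the threshold rescaled so that it refers to averages. Let $\sigma=\sum_js_j$ and $k=\sigma/m$. Take $m$ TAs and two courses of capacity $m/2$, both valuing the $j$th TA at $s_j$. Set all TA utilities and grades to $1$. A feasible matching gives every TA utility $1$, so it has no envy. It satisfies both courses exactly when both totals are at least $\sigma/2$, that is, when they are equal.
\end{proof}

\subsection{The common gadget}

Call a CNF formula \emph{sparse} if each clause has at most three literal occurrences, and each variable $z$ has exactly two positive occurrences, $p_z$ and $q_z$, and one negative occurrence, $\bar z$. A variable may occur more than once in a clause. A \emph{selection} is a set of occurrences that meets every clause and never contains $\bar z$ together with $p_z$ or $q_z$. It is \emph{tight} if it contains exactly one occurrence from each clause and at least one occurrence of each variable.

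\begin{lemma}\label{lem:sat}
From a \textsc{3-SAT} formula $\psi$ one can compute in polynomial time a sparse formula $\varphi$ that has a tight selection if $\psi$ is satisfiable, and no selection otherwise.
\end{lemma}

\begin{proof}
Following~\cite{Tovey}, replace the $s$ occurrences of each variable by new variables $z_1,\dots,z_s$, and force these to be equal by adding the clauses $C_{z_i}=(\neg z_i\vee z_{i+1})$, with indices modulo $s$. Each new variable occurs three times, and with both signs. Reverse the signs of each variable that has two negative occurrences. The resulting formula $\varphi$ is sparse, and it is satisfiable exactly when $\psi$ is. Each of its variables $z$ occurs in its own clause $C_z$.

A selection $S$ gives a satisfying assignment: make $z$ false exactly when $\bar z\in S$. Conversely, given a satisfying assignment, select one true occurrence from each clause. While some variable $z$ has no selected occurrence, replace the choice in $C_z$ by an occurrence of $z$. The result is still a selection. Only $z$ can cause a replacement in $C_z$, so the new choice is permanent. Hence the process stops, and the final selection is tight.
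\end{proof}

Both reductions have a course for each clause of $\varphi$ and a TA for each occurrence. Each variable $z$ also has a \emph{filler} TA $f_z$ and two positions. Given a tight selection, we send the selected occurrences to their clauses and fill the positions of $z$ as follows.
\begin{equation}\label{eq:seats}
\begin{array}{l|cccc}
\text{selected occurrences of }z & \{\bar z\} & \{p_z\} & \{q_z\} & \{p_z,q_z\}\\ \hline
\text{first position} & p_z & \bar z & p_z & f_z\\
\text{second position} & q_z & q_z & \bar z & \bar z
\end{array}
\end{equation}
This places every occurrence exactly once. For the converse we shall check that, in any solution, the occurrences assigned to clause courses form a selection. By Lemma~\ref{lem:sat}, these two directions prove hardness. All valuations and grades not specified below are zero.

\subsection{The two reductions}

\begin{proof}[Proof of Theorem~\ref{thm:cap1}]
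Let all capacities be one and let $k=1$. The first and second positions of $z$ are courses $x_z$ and $y_z$.
\begin{itemize}
\item The neighbours of $x_z$ are $p_z,\bar z,f_z$, with grades $3,2,1$.
\item The neighbours of $y_z$ are $q_z,\bar z$, with grades $3,1$.
\item The neighbours of a clause are its occurrences, with grade $1$ if positive and grade $3$ if negative.
\end{itemize}
Every TA has utility $2$ for each neighbouring course, except that $\bar z$ has utility $1$ for its clause. Put $v_x(t)=g_t(x)$ on all edges, or, for the binary version, $v_x(t)=1$ on all edges. The stated restrictions hold, and every feasible matching satisfies all courses.

Given a tight selection, \eqref{eq:seats} defines a feasible matching. A TA of utility $2$ envies nobody. Any other TA is an unassigned $f_z$, or a $\bar z$ assigned to its clause. The former has the strictly lowest grade in its only course. The latter prefers only $x_z$ and $y_z$, which hold $p_z$ and $q_z$, whose grades there are higher. So the matching is a solution.

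Conversely, take a solution. Every clause holds one of its occurrences. Suppose that $\bar z$ is assigned to its clause. Then $y_z$ holds $q_z$, its only other neighbour. Also $x_z$ holds $p_z$, since $\bar z$ would envy $f_z$ there. So the occurrences assigned to clauses form a selection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap2}]
Let all capacities be two and let $k=2$, so that each course needs total value at least $4$. The two positions of $z$ now form a single course $x_z$.
\begin{itemize}
\item The course $x_z$ values $\bar z,p_z,q_z,f_z$ at $3,2,2,1$.
\item A clause $C$ values each of its occurrences at $3$, and a new filler $f_C$ at $1$.
\item Each course is brought up to degree $\Delta$ by its own \emph{padding} TAs, which it values at $1$.
\end{itemize}
Every TA has utility $1$ for each neighbouring course. In those courses, occurrences have grade $2$, fillers grade $1$ and padding TAs grade $0$. The stated restrictions hold.

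Given a tight selection, use \eqref{eq:seats} and also assign each $f_C$ to $C$. Every course receives two neighbours of total value at least $4$. Only unassigned TAs can envy. Each of them is a filler or a padding TA, and has a lower grade than both TAs assigned to its only course. So the matching is a solution.

Conversely, take a solution. Every clause holds one of its occurrences, since otherwise its total is $2$. If $\bar z$ is assigned to its clause, then $x_z$ can reach total $4$ only with $p_z$ and $q_z$. So the occurrences assigned to clauses again form a selection.
\end{proof}

\end{document}
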